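\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Res}{Res}
\newcommand{\ii}{\mathbf{i}}

\begin{document}
\begin{frontmatter}

\title{A note on the inertia of symmetrized Toeplitz matrices with integer entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A real Toeplitz matrix of order $n$ becomes symmetric when its rows are reversed. Let $s_n$ be the number of positive minus the number of negative eigenvalues of the result. For banded matrices, $|s_n|$ is known to be at most twice the bandwidth. We ask how large it can be when the entries are small integers. We prove that bounded integer entries force $|s_n|=O(\sqrt n\log n)$, whatever the bandwidth or the rank. For infinitely many $n$ we construct $0$--$1$ matrices, including symmetric ones, with $s_n\ge c\sqrt n$. Integer entries bounded by $M$ guarantee $s_n=o(n)$ exactly when $\log M=o(n)$. With $d$ superdiagonals, the least order at which such entries allow $|s_n|\ge d$ is $\Theta(d+d^2/\log 2M)$ if $M\ge d^{\varepsilon}$, and we find it within a factor $O(\log 2d)$ for every $M$. We also determine the values taken with positive frequency by $s_n$ for a fixed real even trigonometric polynomial, provided that it is nonzero at $0$ and $\pi$ and that its zeros in $(0,\pi)$ are simple and, together with $\pi$, rationally independent.
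\end{abstract}

\begin{keyword}
Toeplitz matrices \sep Hankel matrices \sep inertia \sep integer matrices \sep Salem numbers
\MSC 15B05 \sep 15B36 \sep 15A18
\end{keyword}
\end{frontmatter}

\section{Introduction}

Let $T_n[f]$ be a real Toeplitz matrix and $Y_n$ the anti-identity. Pestana and Wathen \cite{PW} used the symmetry of the Hankel matrix $Y_nT_n[f]$ to solve nonsymmetric Toeplitz systems by MINRES. Hon, Mursaleen, and Serra-Capizzano \cite{HMS} then studied the \emph{imbalance}
\[
s_n(f)=n^+(Y_nT_n[f])-n^-(Y_nT_n[f])
\]
between its numbers of positive and negative eigenvalues. They proved that $s_n(f)=o(n)$ for a fixed $f\in L^1$ that is nonzero almost everywhere, and that $s_n(f)=O(1)$ for a trigonometric polynomial. Ferrari et al.\ \cite{Fer} recorded the latter constant as twice the degree. They, and independently Mazza and Pestana \cite{MP}, showed that the eigenvalues are distributed as $\pm|f|$. For real even $f$, Barbarino et al.\ \cite{Bar} described them as eigenvalues of $T_n[f]$ with alternating signs. In the extreme case $s_n=n$, Tyrtyshnikov \cite{Tyr} and Beckermann \cite{Beck} proved exponential ill-conditioning, and Beckermann and Townsend \cite{BT} proved rapid decay of the singular values.

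Every test matrix in \cite{HMS} has small integer entries, the Grcar matrix having only $0$ and $\pm1$, and the largest imbalance observed there is $2$. How unbalanced can such a matrix be? The estimates above give nothing when the degree is comparable to $n$. Some restriction on the size of the entries is needed, since the Hankel matrix of the Catalan numbers is positive definite. Toeplitz matrices of bounded height have been studied under the name Bohemian \cite{Chan}, but we know of no work on this question.

We show that integrality can take the place of any hypothesis on the generating function. The largest imbalance $S(n,M)$ among orders at most $n$ and integer entries of modulus at most $M$ satisfies
\[
c\sqrt n\le S(n,1)\le C\sqrt n\,\log n\qquad(n\ge2),
\]
and $S(n,M)=o(n)$ exactly when $\log M=o(n)$. We replace the constant $2d$ for a band of width $d$ by the optimal $d+1$. Integer matrices with $d$ superdiagonals can reach imbalance $d$, and when $M\ge d^\varepsilon$ the first order at which this is possible is $d+d^2/\log 2M$, up to factors depending on $\varepsilon$. Finally, we describe the $O(1)$ term of \cite{HMS} for real even trigonometric polynomials with simple, rationally independent zeros. This yields explicit symbols of degree $d$ with coefficients $\pm1$ whose imbalance equals $-d$ for a positive proportion of all orders.

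The exponent $1/2$ has a counterpart for polynomials. A polynomial of degree $n$ with coefficients $\pm1$ has $O(\sqrt n)$ zeros in $[0,1]$, by Borwein, Erd\'elyi, and K\'os \cite{BEK}, and Jacob and Nazarov \cite{JN} showed that this is attained. Our proofs do not use those results. Unlike them, our two bounds for $S(n,1)$ leave a logarithmic gap.

\section{Preliminaries on Toeplitz matrices}

Rows and columns are numbered from $0$. Throughout, $f(\theta)=\sum_j a_je^{\ii j\theta}$ is a trigonometric polynomial with real coefficients, and
\[
T_n[f]=[a_{i-j}]_{i,j=0}^{n-1},\qquad Y_nT_n[f]=[a_{n-1-i-j}]_{i,j=0}^{n-1}.
\]
Every real Toeplitz or Hankel matrix has this form. We say that $T_n[f]$ has \emph{at most $d$ superdiagonals} if $a_j=0$ for $-n<j<-d$. For a Hermitian matrix we write $\sig=n^+-n^-$. Singular values are listed in decreasing order and continued by zeros. Logarithms are natural, and $c,C$ denote positive absolute constants.

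The following lemma is a signature version of the classical duality between the Toeplitz determinants of a power series and those of its reciprocal; see \cite{BS}.

\begin{lemma}\label{lem:window}
Let $d\ge0$, $a_{-d}\neq0$, and $a_j=0$ for $j<-d$. Put
\[
g(z)=\sum_{j\ge0}a_{j-d}z^j,\qquad \frac1{g(z)}=\sum_{j\ge0}b_jz^j,\qquad b_j=0\quad(j<0),
\]
and, with $N=n+d$,
\[
G=[a_{n-1-i-j}]_{i,j=0}^{N-1},\qquad B_n=[b_{n-d+1+i+j}]_{i,j=0}^{d-1}.
\]
Then $|\det G|=|a_{-d}|^N$, the matrix $Y_nT_n[f]$ is the leading $n\times n$ block of $G$, and $B_n$ is the trailing $d\times d$ block of $G^{-1}$. Moreover,
\begin{equation}\label{eq:window}
s_n(f)=\epsilon_n-\sig B_n,\qquad
\epsilon_n=\begin{cases}\sgn a_{-d},&n+d\text{ odd},\\0,&n+d\text{ even}.\end{cases}
\end{equation}
\end{lemma}

\begin{proof}
The matrix $Y_NG$ is lower triangular Toeplitz, and its first column holds the coefficients of $g$. Hence $(G^{-1})_{ij}=b_{i+j-N+1}$, and the claims on the determinant and the blocks follow. Shrinking all coefficients except $a_{-d}$ to zero keeps $G$ nonsingular, so $\sig G=\sig(a_{-d}Y_N)=\epsilon_n$.

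Let $V$ be the span of the first $n$ unit vectors. Its orthogonal complement $V^\perp$ for the form $G$ is spanned by the last $d$ columns of $G^{-1}$, whose Gram matrix is $B_n$. The form vanishes on $R=V\cap V^\perp$, so the form induced on $R^\perp/R$ has the same signature as $G$. Since $R^\perp/R$ is the orthogonal sum of $V/R$ and $V^\perp/R$, we get $\sig G=s_n(f)+\sig B_n$.
\end{proof}

If $a_j=0$ for $-n<j\le0$, then $Y_nT_n[f]$ is zero, or is a matrix of the same shape as $G$ padded with zeros, so $|s_n(f)|\le1$. Together with \eqref{eq:window}, this shows that
\begin{equation}\label{eq:dplus1}
|s_n(f)|\le d+1\quad\text{whenever $T_n[f]$ has at most $d$ superdiagonals.}
\end{equation}

\section{Preliminaries on matrix analysis}

We quote two known theorems and then prove two lemmas. The \emph{Cauchy index} of a real rational function is the number of real poles where it jumps from $-\infty$ to $+\infty$, minus the number where it jumps from $+\infty$ to $-\infty$.

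\begin{theorem}[Hermite--Hurwitz; {\cite[Chapter XV]{Gant}}]\label{thm:HH}
Let $\sum_{j\ge0}h_jx^{-j-1}$ be the expansion at infinity of a real rational function of degree $m$. Then $[h_{i+j}]_{i,j=0}^{m-1}$ is nonsingular, and its signature is the Cauchy index of the function.
\end{theorem}

\begin{theorem}[{\cite[Theorem 2.1, Corollary 3.2 and the bound following it]{BT}}]\label{thm:BT}
Let $A_1,A_2$ be normal matrices whose spectra are sent by one M\"obius map into $[a,b]$ and $[-b,-a]$, where $0<a<b$. If $A_1X-XA_2$ has rank at most $2$, then for all $j,k\ge1$
\[
\sigma_{j+2k}(X)\le4\exp\Big(-\frac{\pi^2k}{\log(4b/a)}\Big)\sigma_j(X).
\]
\end{theorem}

Beckermann, Kressner, and Wilber \cite{BKW} apply Theorem \ref{thm:BT} to blocks of a Toeplitz matrix written in the Fourier basis. We use the same idea to find small \emph{nonzero} singular values.

\begin{lemma}\label{lem:small}
Let $B$ be a real Hankel matrix of order $m$ and rank $r$. If $t\ge1$ is an integer with $9t\le|\sig B|$, then
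\[
\sigma_{r-t+1}(B)\le8\exp\Big(-\frac{\pi^2t}{2\log(2m/t)}\Big)\sigma_t(B).
\]
\end{lemma}

\begin{proof}
We may assume that $\sig B>0$. Let $\Pi=F\Omega F^*$ be the cyclic shift, with $F$ unitary and $\Omega$ the diagonal matrix of the $m$-th roots of unity. The entries of $\Pi B-B\Pi^T$ are $B_{i-1,j}-B_{i,j-1}$, with indices taken modulo $m$. They vanish outside row $0$ and column $0$. Thus $X=F^*BF$ is Hermitian and $\Omega X-X\overline\Omega$ has rank at most $2$.

Put $\alpha=\pi t/m$. Let $J_+$ index the roots $e^{\ii\theta}$ with $\alpha\le\theta\le\pi-\alpha$, and let $J_-$ index their conjugates. At most $2t$ indices lie in neither set. Denote by $X_+,X_-,X'$ the principal submatrices of $X$ on $J_+$, $J_-$, $J_+\cup J_-$.

The M\"obius map $e^{\ii\theta}\mapsto\tan(\theta/2)$ sends the two arcs to $\pm[\tan(\alpha/2),\cot(\alpha/2)]$, and $4\cot^2(\alpha/2)\le(2m/t)^2$. Theorem \ref{thm:BT} with $j=k=t$ gives
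\[
\sigma_{3t}(X_\pm)\le\eta:=4\exp\Big(-\frac{\pi^2t}{2\log(2m/t)}\Big)\sigma_t(B).
\]
With $D=I\oplus(-I)$ we have
\[
X'=2(X_+\oplus X_-)-DX'D .
\]
The first term has at most $6t$ eigenvalues above $2\eta$. The term $-DX'D$ has $n^-(X')\le n^-(B)$ positive eigenvalues. By Weyl's inequalities and Cauchy interlacing, $B$ has at most $n^-(B)+8t\le n^+(B)-t$ eigenvalues above $2\eta$. Hence at least $t$ of its eigenvalues lie in $(0,2\eta]$.
\end{proof}

The second lemma provides a numeration system with nonnegative digits. It plays the role of expansion in a negative base.

\begin{lemma}\label{lem:digits}
Let $M,h\ge1$ be integers, let $\beta=\lceil M/2\rceil$, and define $w_j$ by
\[
(1+\beta y+y^3)^{-2}=\sum_{j\ge0}(-1)^jw_jy^j .
\]
Every integer in $[0,(2M)^h]$ equals $\sum_{j=0}^{6h}(-1)^jw_ju_j$ for some $u_j\in\{0,\dots,M\}$.
\end{lemma}

\begin{proof}
Write $(1-\beta y-y^3)^{-1}=\sum v_jy^j$, and let terms of negative index be zero. Then $v_0=w_0=1$ and
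\[
v_{j+1}=\beta v_j+v_{j-2},\qquad w_{j+1}=\beta w_j+w_{j-2}+v_{j+1}.
\]
In particular $v_{j-1}\le v_j\le w_j$. Summing the first recurrence and inserting the result in the second gives
\[
w_{j+1}=1+(\beta-1)\Big(w_j+\sum_{i\le j}v_i\Big)+\Big(w_j+w_{j-2}+\sum_{i\le j-2}v_i\Big).
\]
Let $\Sigma_j=w_0+\dots+w_j$. The first large bracket is at most $2\Sigma_j$. The second is at most $\Sigma_j$, because $v_{j-2}\le w_{j-1}$. Therefore
\[
w_{j+1}\le1+(2\beta-1)\Sigma_j\le1+M\Sigma_j .
\]
By induction, the sums $\sum_{i\le j}w_iu_i$ fill all the integers in $[0,M\Sigma_j]$. Replacing $u_i$ by $M-u_i$ for odd $i$, we see that the alternating sums also fill an interval of integers. For $j=6h$ this interval contains $0$ and $w_{6h}$. Finally, $v_{j+3}\ge(\beta^3+1)v_j$, so
\[
w_{6h}\ge(\beta^3+1)^{2h}\ge(4\beta)^h\ge(2M)^h .\qedhere
\]
\end{proof}

\section{Main results}

Theorem \ref{thm:main} bounds the imbalance of an integer matrix and supplies examples in the opposite direction. Corollary \ref{cor:main} compares the two. Theorem \ref{thm:fixed} and Corollary \ref{cor:salem} then treat a fixed generating function.

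\begin{theorem}\label{thm:main}
The following hold.
\begin{enumerate}
\item Suppose that $T_n[f]$ has integer entries and at most $d$ superdiagonals. Let $K\ge1$ satisfy $\sum_{|j|<n}a_j^2\le K^2$, and put $\Lambda=n\log(2K)$. Then
\begin{equation}\label{eq:upper}
|s_n(f)|\le9+9\sqrt{\Lambda\log(1+d^2/\Lambda)} .
\end{equation}
\item Let $d,M\ge1$ be integers, and let $n$ be an odd multiple of $d$ with
\[
n\ge\frac{72d^2}{\log(2M)}+27d .
\]
There is a matrix $T_n[f]$ with entries in $\{0,\dots,M\}$, at most $d$ superdiagonals, determinant $\pm1$, and $s_n(f)=d$. There is also a nonsingular symmetric Toeplitz matrix of order $2n+d$, with entries in $\{0,\dots,M\}$, whose symmetrization has signature $d$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Proof of the first part.}
Discard the coefficients with $|j|\ge n$. The right side of \eqref{eq:upper} increases with $d$, so by \eqref{eq:dplus1} we may assume that $1\le d<n$ and $a_{-d}\ne0$. Take $G$, $N$ and $B=B_n$ from Lemma \ref{lem:window}. Put $r=\operatorname{rank}B$ and $\Delta=|\det G|$.

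Every minor of $G$ is an integer, of modulus at most $K^N$ by Hadamard's inequality. By Jacobi's identity, every minor of $B$ is, up to sign, such an integer divided by $\Delta$. The product $p_j=\sigma_1(B)\cdots\sigma_j(B)$ is the spectral norm of the matrix of all $j\times j$ minors of $B$, which has order at most $2^d$. With $p_0=1$, it follows that
\[
\frac1\Delta\le p_j\le\frac A\Delta\quad(0\le j\le r),\qquad A=2^dK^N.
\]

Let $t=\lfloor|\sig B|/9\rfloor$, so that $|s_n(f)|\le9t+9$ by \eqref{eq:window}. We may assume $t\ge1$. Then
\[
\sigma_t(B)^t\le\frac{p_t}{p_0}\le A,\qquad
\sigma_{r-t+1}(B)^t\ge\frac{p_r}{p_{r-t}}\ge\frac1A .
\]
Lemma \ref{lem:small}, with $N\le2n$ and $t\le n/9$, now gives
\[
\frac{\pi^2t^2}{2\log(2d/t)}\le2\log A+t\log8\le4\Lambda .
\]
Hence $t^2\le\Lambda\log(2d/t)$.

If $t^2\ge\Lambda$, then $2d/t\le2d/\sqrt\Lambda\le1+d^2/\Lambda$. If $t^2<\Lambda$, then $d\ge9t$ gives $t^2/\Lambda\le\log(1+2t^2/\Lambda)\le\log(1+d^2/\Lambda)$. In both cases $t^2\le\Lambda\log(1+d^2/\Lambda)$, which proves \eqref{eq:upper}.

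\medskip\noindent
\textbf{Proof of the second part.}
We choose the coefficients of $g$ as digits, so that $B_n$ becomes a prescribed definite matrix with exponentially large entries. A related use of digits in Hessenberg matrices occurs in \cite{ALPS}.

The Catalan numbers $\kappa_l$ satisfy $\kappa_l\le4^l$. It is classical that all leading principal minors of $[\kappa_{i+j}]$ equal $1$, so these matrices are positive definite. Put
\[
h=\Big\lceil\frac{3d}{\log(2M)}\Big\rceil,\qquad J=6h,\qquad L=2d,\qquad n=qL+d .
\]
The hypothesis on $n$ gives $q\ge2J+1$. For $0\le l\le2d-2$ we have $\kappa_l\le16^d\le(2M)^h$. Lemma \ref{lem:digits} therefore provides $u_{j,l}\in\{0,\dots,M\}$ with
\[
\kappa_l=\sum_{j=0}^J(-1)^jw_ju_{j,l}.
\]
Define $g=P+U$ and $f(\theta)=e^{-\ii d\theta}g(e^{\ii\theta})$, where
\[
P(z)=1+\beta z^L+z^{3L},\qquad
U(z)=\sum_{j=0}^J\sum_{l=0}^{2d-2}u_{j,l}\,z^{(q-j)L+1+l}.
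\]
The exponents in $U$ are distinct, and none is a multiple of $L$. Thus all coefficients of $g$ lie in $\{0,\dots,M\}$, and $a_{-d}=g(0)=1$.

The entries of $B_n$ are the coefficients $b_{qL+1+l}$, $0\le l\le2d-2$, of
\[
\frac1g=\frac1P-\frac U{P^2}+\frac{U^2}{P^2g}.
\]
The first term does not contribute, since it contains only powers of $z^L$. Nor does the third, since it vanishes at $0$ to order at least $2(q-J)L+2>(q+1)L$. The second term gives
\[
b_{qL+1+l}=-\sum_{j=0}^J(-1)^jw_ju_{j,l}=-\kappa_l .
\]
So $B_n$ is negative definite with determinant $\pm1$. As $n+d$ is even, \eqref{eq:window} gives $s_n(f)=d$. The matrix $H=Y_nT_n[f]$ satisfies $\det H=\det G\det B_n=\pm1$.

For the symmetric example, put $m=2n+d$ and $\widehat G=G\oplus O_n$, and let
\[
\widetilde H=\widehat G+Y_m\widehat GY_m .
\]
The entries of $G$ below its anti-diagonal vanish, so $\widehat G$ is Hankel. Consequently $\widetilde H=Y_mT_m[\tilde f]$, where $\tilde f$ has the coefficients $\tilde a_{\pm(n+j)}=a_{j-d}$ for $0\le j<n+d$, and no others. This Toeplitz matrix is symmetric and has entries in $\{0,\dots,M\}$.

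Partition $\widetilde H$ into blocks of sizes $n,d,n$. The outer diagonal blocks are $H$ and $Y_nHY_n$, and the two corner blocks joining them are zero. The Schur complement of $H$ in $G$ is $B_n^{-1}$. Hence the Schur complement of the two outer blocks in $\widetilde H$ is $B_n^{-1}+Y_dB_n^{-1}Y_d$, which is negative definite. Thus $\widetilde H$ is nonsingular and $\sig\widetilde H=2d-d=d$.
\end{proof}

Recall that $S(n,M)$ is the largest $|s_m(f)|$ over $m\le n$ and integer entries of modulus at most $M$. Let $N(d,M)$ be the least order of a Toeplitz matrix with such entries, at most $d$ superdiagonals, and imbalance at least $d$ in modulus.

\begin{corollary}\label{cor:main}
Let $n,d,M$ be positive integers.
\begin{enumerate}
\item With $\lambda=\log(3nM)$,
\[
c\min\big\{n,\sqrt{n\log(2M)}\big\}\le S(n,M)\le9+9\sqrt{n\lambda\log(1+n/\lambda)} .
\]
The lower bound holds already for symmetric Toeplitz matrices with nonnegative entries.
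\item For a sequence $M_n$, we have $S(n,M_n)=o(n)$ if and only if $\log M_n=o(n)$.
\item We have
\[
c\Big(d+\frac{d^2}{\log(3dM)}\Big)\le N(d,M)\le C\Big(d+\frac{d^2}{\log(2M)}\Big).
\]
In particular, $N(d,M)=\Theta_\varepsilon(d+d^2/\log 2M)$ for $M\ge d^\varepsilon$.
\end{enumerate}
\end{corollary}

\begin{proof}
The bound \eqref{eq:upper} increases with both $d$ and $\Lambda$. Taking $K=M\sqrt{2n}$ and $d=n$ gives the upper bound in the first statement.

The second part of Theorem \ref{thm:main} applies at some order not exceeding $72d^2/\log(2M)+29d$. This proves the upper bound for $N(d,M)$. Choosing $d$ as large as possible, subject to the symmetric example having order at most $n$, proves the lower bound for $S(n,M)$. For bounded $n$, a $1\times1$ matrix suffices. The second statement follows from the first.

Finally, let $n=N(d,M)$, so that $n\ge d$. The lower bound for $n$ is immediate if $d<18$ or $n\ge d^2$. Otherwise $K=M\sqrt{2n}$ gives $\Lambda\le n\log(3dM)$, and \eqref{eq:upper} shows that $x=d^2/\Lambda$ satisfies $x\le324\log(1+x)$. Hence $x\le C$, that is, $n\ge cd^2/\log(3dM)$.
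\end{proof}

The alphabet $\{0,1\}$ can be replaced by $\{-1,1\}$. Indeed, doubling a matrix and subtracting the rank-one matrix of ones changes its signature by at most $2$.

In the examples above, the generating function is designed for one order. We now fix it and let $n$ grow. The passage to an equidistributed orbit on a torus parallels the treatment of nodal statistics in \cite{ABB}.

\begin{theorem}\label{thm:fixed}
Let $f$ be a real even trigonometric polynomial of degree $d\ge1$ with $f(0)f(\pi)\ne0$. Assume that its zeros $\theta_1,\dots,\theta_k$ in $(0,\pi)$ are simple, and put
\[
\ell_n=\tfrac12\big(\sgn f(0)-(-1)^n\sgn f(\pi)\big).
\]
Then $|s_n(f)-\ell_n|\le k$ for all large $n$.

Assume also that $\pi,\theta_1,\dots,\theta_k$ are linearly independent over $\mathbb Q$. Then $s_n(f)-\ell_n$ takes each value $j\in\{-k,-k+2,\dots,k\}$ with a limiting frequency $\omega_j>0$, the same among even and among odd $n$. These frequencies sum to $1$ and satisfy $\omega_j=\omega_{-j}$.
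\end{theorem}

\begin{proof}
\textbf{Proof of the first part.}
Here $g(z)=z^{2d}g(1/z)$. Identify $u\in\mathbb R^d$ with a polynomial of degree less than $d$. Cauchy's formula for $b_j$ and the substitution $z=1/x$ give
\begin{equation}\label{eq:res}
u^TB_nu=\sum_{g(x)=0}\Res\frac{x^{n+d}u(x)^2}{g(x)} .
\end{equation}
Factor $g=\rho\,\Phi QQ^*$, where $\rho$ is real and
\[
\Phi(x)=\prod_{j=1}^k(x^2-2x\cos\theta_j+1),\qquad Q^*(x)=x^{d-k}Q(1/x).
\]
The polynomial $Q$ is real and monic of degree $d-k$, with all its zeros in $|x|>1$. Use the coordinates $u=r+Qp$, with $\deg r<d-k$ and $\deg p<k$.

The residues at the zeros of $Q$ define a form $D_n$ that depends only on $r$. Apply Theorem \ref{thm:HH} to the sum of the principal parts of $\psi(x)=x^{n+d}/g(x)$ at these zeros. It shows that $D_n$ is nonsingular and that $\sig D_n$ is the Cauchy index of $\psi$ over the real set $|x|>1$. Since $\psi$ has no zeros there,
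\begin{align*}
\sig D_n&=\tfrac12\big(\sgn\psi(+\infty)-\sgn\psi(1)\big)+\tfrac12\big(\sgn\psi(-1)-\sgn\psi(-\infty)\big)\\
&=\epsilon_n-\ell_n .
\end{align*}
Moreover, $D_n=D_0Z^n$, where $Z$ is multiplication by $x$ modulo $Q$. Hence $D_n^{-1}\to0$.

The other residues in \eqref{eq:res} give a bounded sequence of forms, and those at the zeros of $Q^*$ tend to zero. For large $n$, the $r$-block of $B_n$ therefore has signature $\epsilon_n-\ell_n$, and its inverse tends to zero. Its Schur complement is, up to $o(1)$, the form
\begin{equation}\label{eq:circle}
p\longmapsto\sum_{\Phi(x)=0}\frac{x^{n+d}Q(x)\,p(x)^2}{\rho\,\Phi'(x)Q^*(x)} .
\end{equation}

Write $\Phi(e^{\ii\theta})=e^{\ii k\theta}\phi(\theta)$, so that $\phi(\theta)=\prod_j2(\cos\theta-\cos\theta_j)$. At $x=e^{\ii\theta_j}$ we have $\Phi'(x)=-\ii x^{k-1}\phi'(\theta_j)$ and $|Q(x)/Q^*(x)|=1$. For $t\in(\mathbb R/2\pi\mathbb Z)^k$, define
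\[
W(t)=\bigg[\sum_{j=1}^k\frac{\sin\big(t_j+(\mu+\nu-k+1)\theta_j\big)}{\phi'(\theta_j)}\bigg]_{\mu,\nu=0}^{k-1}.
\]
Pairing conjugate zeros shows that \eqref{eq:circle} has the matrix $-(2/|\rho|)W(n\vartheta+\gamma)$. Here $\vartheta=(\theta_1,\dots,\theta_k)$, and the vector $\gamma$ does not depend on $n$. By \eqref{eq:window},
\begin{equation}\label{eq:torus}
s_n(f)=\ell_n+\sig\big(W(n\vartheta+\gamma)+o(1)\big)
\end{equation}
for large $n$. Since $W$ has order $k$, the first claim follows.

\medskip\noindent
\textbf{Proof of the second part.}
The case $k=0$ is already settled, so let $k\ge1$. We show that every listed signature occurs for a nonsingular $W(t)$. We have
\[
\phi'(\theta_j)=-2^k\sin\theta_j\prod_{i\ne j}(\cos\theta_j-\cos\theta_i).
\]
For $|l|<k$, the function $\sin l\theta/\sin\theta$ is zero or a polynomial in $\cos\theta$ of degree at most $k-2$. Its divided difference of order $k-1$ vanishes, so $W(0)=0$. Consequently, as $\delta\to0$,
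\[
\frac{W(\delta t)}{\delta}\longrightarrow\bigg[\sum_{j=1}^k\frac{t_j}{\phi'(\theta_j)}\cos\big((\mu+\nu-k+1)\theta_j\big)\bigg]_{\mu,\nu=0}^{k-1}.
\]
The matrix $[\cos l\theta_j]$, $0\le l<k$, $1\le j\le k$, is invertible. Hence the limit can be made equal to $Y_kT$ for any real symmetric Toeplitz matrix $T$.

Nonsingular matrices $Y_kT$ of this kind have all the signatures $-k,-k+2,\dots,k$. For $k=1$ this is clear, and for $k=2$ we may use $Y_2$ and $\pm I_2$. To pass from $k$ to $k+2$, add the coefficients $a_{\pm k}=0$ and $a_{\pm(k+1)}=a$. The old matrix becomes the central block, and its Schur complement is $aI_2$ plus a fixed matrix. Letting $a\to\pm\infty$ changes the signature by $\pm2$.

Thus each of the open sets
\[
\Omega_j=\{t:\det W(t)\ne0,\ \sig W(t)=j\},\qquad j=-k,-k+2,\dots,k,
\]
has positive normalized Haar measure $\omega_j$. These measures sum to $1$, because $\det W$ is a nonzero trigonometric polynomial. By Weyl's theorem, $n\vartheta+\gamma$ is equidistributed along each parity of $n$. Applying \eqref{eq:torus} on compact subsets of $\Omega_j$ shows that the lower frequency of the value $j$ is at least $\omega_j$. Since $\sum\omega_j=1$, all the frequencies exist and equal $\omega_j$. Finally, adding $\pi$ to every $t_j$ changes the sign of $W(t)$, so $\omega_j=\omega_{-j}$.
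\end{proof}

For one parity of $n$ we have $|\ell_n|=1$. Taking $k=d$ with independent zeros therefore shows that \eqref{eq:dplus1} is optimal for every $d\ge1$. Coefficients $\pm1$ come within one unit of that bound.

\begin{corollary}\label{cor:salem}
Let $d\ge2$ with $d\not\equiv1\pmod3$, and let
\[
f_d(\theta)=2\cos d\theta-\sum_{|j|<d}e^{\ii j\theta}.
\]
Every integer in $[-d,d-1]$ equals $s_n(f_d)$ for a set of $n$ of positive density. However, $s_n(f_d)=-d$ is possible only if $n\ge cd^2/\log d$.
\end{corollary}

\begin{proof}
Here $g(z)=z^{2d}-z^{2d-1}-\dots-z+1$, with $g(1)=3-2d<0$ and $g(-1)=3$. So $g$ has real zeros $\tau>1$ and $1/\tau$. Also
\[
(z-1)g(z)=z^{2d}(z-2)-(1-2z).
\]
The function $z^{2d}(z-2)/(1-2z)$ maps the unit circle to itself with winding number $2d-1$. It takes the value $1$ at $2d-1$ or more distinct points of the circle, one of which is $z=1$. Hence the remaining zeros of $g$ are simple and unimodular, and $k=d-1$.

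Suppose that a root of unity $\zeta$ is a zero of $g$. Then $(\zeta^{2d+1}-1)/2=\zeta^{2d}-\zeta$ is an algebraic integer whose conjugates all have modulus at most $1$. It is zero or unimodular, so $\zeta^{2d+1}=\pm1$. The plus sign gives $\zeta^2=1$, which is excluded. The minus sign gives $\zeta+\zeta^{-1}=1$, and then $d\equiv1\pmod3$, which is also excluded. By Kronecker's theorem, every nonconstant monic integer factor of $g$ must vanish at $\tau$. Thus $g$ is irreducible and $\tau$ is a Salem number.

Independence of the zeros follows by Salem's argument \cite{Salem}. If $\prod_j(e^{\ii\theta_j})^{m_j}=1$ with integers $m_j$ and $m_i\ne0$, apply a Galois automorphism sending $e^{\ii\theta_i}$ to $\tau$. The other $e^{\ii\theta_j}$ remain on the unit circle, which gives the contradiction $\tau^{m_i}=1$.

We have $\ell_n=-1$ when $n+d$ is even and $\ell_n=0$ otherwise. The two claims now follow from Theorem \ref{thm:fixed} and Corollary \ref{cor:main}.
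\end{proof}

\section{Numerical examples}

The following values are obtained directly from Lemma \ref{lem:window}, without computing eigenvalues.

For $f(\theta)=1+6\cos\theta$, the value $s_n(f)=2$ is reported in \cite{HMS} at $n=6$, $100$ and $200$. Here $b_n=\sin((n+1)\theta_1)/(3\sin\theta_1)$ with $\cos\theta_1=-1/6$, so
\[
s_n(f)=1-\sgn\sin\big((n+1)\theta_1\big)\qquad(n\text{ even}).
\]
The number $\theta_1/\pi\approx0.5533$ is irrational, because $2\cos\theta_1$ is not an algebraic integer. The imbalance is therefore $2$ for half of the even orders and $0$ for the other half, as Table \ref{tab}(a) illustrates.

For the symbol $f_2$ of Corollary \ref{cor:salem}, the sequence $b_j$ begins $1$, $1$, $2$, $4$, $6$, $11$, $19$, $32$, $56$, $96$. All four predicted values appear in Table \ref{tab}(b).

\begin{table}[htb]
\caption{Imbalance for (a) $f(\theta)=1+6\cos\theta$ and (b) $f_2(\theta)=2\cos2\theta-2\cos\theta-1$.}\label{tab}
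\centering
(a) \begin{tabular}{|c|cccccccc|}\hline
$n$&2&4&6&8&10&12&100&200\\\hline
$s_n$&2&0&2&0&0&2&2&2\\\hline
\end{tabular}

\medskip
(b) \begin{tabular}{|c|cccccc|}\hline
$n$&3&4&5&6&7&8\\\hline
$\det B_n$&$-4$&8&$-7$&$-9$&40&$-64$\\
$s_n$&1&$-2$&1&0&$-1$&0\\\hline
\end{tabular}
\end{table}

To illustrate the digit construction, take $M=1$ and $d=3$. The signed weights are $1,-2,3,-6,11,\dots$, and the required Catalan numbers are
\[
1,\qquad 1,\qquad 2=1-2+3,\qquad 5=-6+11,\qquad 14=3+11 .
\]
So $J=4$ and $q=9$ suffice, giving $n=57$ and
\[
g=1+z^6+z^{18}+z^{34}+z^{35}+z^{40}+z^{45}+z^{47}+z^{51}+z^{55}+z^{56}+z^{57}.
\]
The symmetrized matrix has $30$ positive and $27$ negative eigenvalues.

\section{Conclusions}

For symmetrized Toeplitz matrices with bounded integer entries, the largest imbalance up to order $n$ is $n^{1/2+o(1)}$. For integer entries in general, a sublinear imbalance is guaranteed precisely when their bound is subexponential. With $d$ superdiagonals and entries bounded by $M\ge d^\varepsilon$, imbalance $d$ first becomes possible at order $\Theta_\varepsilon(d+d^2/\log 2M)$.

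Two points remain open. We have not determined the exact order of $S(n,1)$ between $\sqrt n$ and $\sqrt n\log n$. Also, the examples with $d$ superdiagonals have a long lower band. When both bandwidths equal $d$, as for $f_d$, we have no upper estimate for the first order at which the extreme imbalance appears.

\end{document}
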